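\documentclass[a4paper,12pt]{article}
\usepackage[english]{babel}
\usepackage{amsfonts,amssymb,amsmath,a4wide,amsthm}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\title{The amount of independence needed in the sharp central bounds for sums of Rademacher random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $0<\xi\le1$, Hendriks and van Zuijlen found the best lower bound $Q(\xi)$ for the probability that a sum of $n\ge\xi^{-2}$ independent Rademacher random variables lies within $\xi$ standard deviations of its mean. We study the least integer $K(\xi)$ such that this bound holds for all $K(\xi)$-wise independent signs. We show that $K(\xi)\sim2\pi^2/\xi^2$ as $\xi\to0$, with an oscillating second term of order up to $\xi^{-4/3}$. For small $\xi$, outside a fraction $O(\xi)$ of each interval on which $Q$ is constant, we prove that $K(\xi)$ is exactly the threshold of a Gaussian moment problem, and we compute it up to a bounded error. For arbitrary weights of size at most $\xi$ we find the asymptotically sharp bound when $\xi\to0$ and $k\xi^2$ converges, $k$ being the degree of independence. It has transitions at $k\xi^2=\pi^2/2$ and $k\xi^2=2\pi^2$. For $\xi=1$, the bound $1/2$ fails for some sums of $35$-wise independent signs.
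\end{abstract}

\section{Introduction and result}
Let $\epsilon_1,\ldots,\epsilon_n$ be Rademacher random variables, which we also call signs, and put $S_n=\epsilon_1+\cdots+\epsilon_n$. Tomaszewski asked whether independent signs satisfy $\P\{|\sum a_i\epsilon_i|\le1\}\ge1/2$ for every unit vector $a$. This was proved by van Zuijlen \cite{Z} for equal weights and by Keller and Klein \cite{KK} in general. Hendriks and van Zuijlen \cite{HZ} extended the uniform case to $\xi\in(0,1]$ standard deviations. For independent signs and all $n\ge\xi^{-2}$ they proved
\begin{equation}\label{HZ}
\P\{|S_n|\le\xi\sqrt n\}\ge Q(\xi):=\binom N{N/2}2^{-N},\qquad N=2\lceil2/\xi^2\rceil-2 .
\end{equation}
Equality holds for $n=N$, and $Q(\xi)$ is strictly smaller than the normal limit $2\Phi(\xi)-1$.

The constant in (\ref{HZ}) cannot be improved, so we ask how far the hypothesis can be weakened. The signs are called \emph{$k$-wise independent} if any $k$ or fewer of them are independent. Let $K(\xi)$ be the least $k$ such that (\ref{HZ}) holds for all $n\ge\xi^{-2}$ and all $k$-wise independent signs. We note two things.
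\begin{itemize}
\item[i)] The extremal case involves only $N\approx4/\xi^2$ signs, so one might expect $N$-wise independence to suffice. For small $\xi$ it does not even make the probability positive; see Corollary \ref{cor}.
\item[ii)] Letting $n\to\infty$ leads to a moment problem. Let $\mu_k$ be the infimum of $\P\{|X|<\xi\}$ over all $X$ whose first $k$ moments are standard normal, and let $K_\infty(\xi)$ be the least $k$ with $\mu_k\ge Q(\xi)$.
\end{itemize}

The classical moment problem was applied to $k$-wise independence by Benjamini, Gurel-Gurevich and Peled \cite{BGP}. They showed that such signs determine the distribution function of $S_n$ up to $O(k^{-1/2})$, and this order is optimal \cite{DILV}. For weighted sums see \cite{DGJSV,DKN}, and for extremal laws with normal moments see \cite{P}. These estimates give $K(\xi)=O(\xi^{-2})$. They do not give the constant, because at $k\asymp\xi^{-2}$ the error has the same order as $Q(\xi)$.

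\begin{thm}\label{main}
For $\xi\in(0,1]$ define
$$\rho=\frac4{\xi^2}-N\in(0,2],\qquad
\delta=\Big(\frac{3\pi}{16}\,\xi^2\max\{1-2\rho,0\}\Big)^{1/3}.$$
Then
\begin{itemize}
\item[a.] $K_\infty(\xi)\le K(\xi)<\infty$.
\end{itemize}
There are absolute constants $C,\xi_0>0$ such that, for $\xi\le\xi_0$,
\begin{itemize}
\item[b.] $|K(\xi)-2(\pi-\delta)^2/\xi^2|\le C/\xi$; in particular $K(\xi)\sim2\pi^2/\xi^2$ as $\xi\to0$.
\end{itemize}
If moreover $|1-2\rho|\ge C\xi$, then
\begin{itemize}
\item[c.] $K(\xi)=K_\infty(\xi)$,
\item[d.] $|K(\xi)-2(\pi-\delta)^2/\xi^2|\le C$.
\end{itemize}
\end{thm}

\noindent
The next result describes what remains of (\ref{HZ}) below the threshold, and it allows unequal weights. Put
$$G(\theta)=\frac\pi{\theta-\tan\theta}.$$

\begin{thm}\label{weights}
Let $Q_k(\xi)$ be the infimum of $\P\{|\sum a_i\epsilon_i|\le\xi\}$ over all $n$, all unit vectors $a$ with $\max|a_i|\le\xi$, and all $k$-wise independent signs. If $\xi\to0$ and $k\xi^2\to\lambda\in[0,\infty]$, then
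$$\frac{Q_k(\xi)}{Q(\xi)}\to\begin{cases}
0,&\text{for }\lambda\le\pi^2/2;\\
G(\sqrt{\lambda/2}),&\text{for }\pi^2/2<\lambda<2\pi^2;\\
1,&\text{for }\lambda\ge2\pi^2.\end{cases}$$
The limit is the same if only equal weights are allowed.
\end{thm}

\begin{cor}\label{cor}
The least $k$ for which all the probabilities in the definition of $Q_k(\xi)$ are positive is asymptotic to $\pi^2/(2\xi^2)$ as $\xi\to0$.
\end{cor}

The constant $2\pi^2$ can be understood as follows. A discrete law with $k$ normal moments can have its atoms near the origin at distances $\pi\sqrt{2/k}$. For $k=2\pi^2/\xi^2$ this distance is $\xi$, as it nearly is for the extremal variable $S_N/\sqrt N$. The cube root in $\delta$ arises because $G'(\pi)=G''(\pi)=0$. The main step, Theorem \ref{compare}, shows that near the threshold, except close to this degenerate point, no finite $n>k$ is worse than $n=\infty$.

We do not compute $C$ and $\xi_0$. In Section \ref{examples} we show that $K_\infty(1)=36$; we do not know whether $K(1)=36$.

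\section{Preliminaries}
For $t=1/n$ let $\P_t$ be the law of $X=S_n/\sqrt n$ for independent signs, and let $\P_0$ be the standard normal law. For $k$-wise independent signs, $S_n/\sqrt n$ has the first $k$ moments of $\P_{1/n}$. Throughout we write
$$\eta=\xi^2,\qquad \xi_*=\xi/\sqrt{2\pi},\qquad p_j=\binom j{j/2}2^{-j}\quad(j\text{ even}).$$
Stirling's formula gives $p_j=\sqrt{2/(\pi(j+\frac12))}\,(1+O(j^{-2}))$, so that
\begin{equation}\label{Q}
Q(\xi)/\xi_*=1-(1-2\rho)\xi^2/16+O(\xi^4).
\end{equation}

\begin{lem}\label{transfer}
Let $\nu$ be a law with the first $k$ normal moments and with finitely many, but more than $k$, atoms. For large $n$ there are $k$-wise independent signs such that the law of $S_n/\sqrt n$ arises from $\nu$ by moving each atom away from the origin over a distance in $(0,2/\sqrt n]$ and changing its weight by $o(1)$. Consequently, for every $\varepsilon>0$ and all large $n$ there are $k$-wise independent signs with $\P\{|S_n|\le\xi\sqrt n\}\le\mu_k+\varepsilon$.
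\end{lem}
\begin{proof}
Move each atom outwards to the next point of the support of $\P_{1/n}$. Then adjust $k+1$ of the weights, by solving a Vandermonde system, so that the moments of order $0,\ldots,k$ become those of $\P_{1/n}$. The adjustments tend to $0$, so the weights stay positive. Draw $S_n$ from this law, and then draw a sign vector uniformly among those with that sum. The conditional expectation of a product of $j$ distinct signs, given $S_n$, is a polynomial of degree $j$ in $S_n$. For $1\le j\le k$ its mean is therefore the same as for independent signs, namely $0$.

By Carath\'eodory's theorem it suffices to consider finitely supported laws in the definition of $\mu_k$. Mixing in a small multiple of the Gauss--Hermite rule with $k+1$ nodes provides more than $k$ atoms. This gives the last claim.
\end{proof}

Fix an even integer $M=2r\ge4$, with $M<n$ if $t=1/n$. The monic orthogonal polynomials of $\P_t$ (Hermite or Krawtchouk) satisfy
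$$H_{j+1}=xH_j-b_jH_{j-1},\qquad b_j=j\,(1-(j-1)t).$$
The polynomials $A_i(y)=H_{2i}(\sqrt y)/H_{2i}(0)$ are orthogonal for $Y=X^2$. We have $\E_tA_i(Y)^2=1/m_i$, where $m_i=\prod_{l\le i}b_{2l-1}/b_{2l}$, and
\begin{equation}\label{rec}
yA_i=b_{2i+1}(A_i-A_{i+1})+b_{2i}(A_i-A_{i-1}).
\end{equation}
Define
$$A=A_r,\qquad L=\sum_{i<r}m_iA_i,\qquad\kappa=b_{M-1}m_{r-1},\qquad\Gamma(y)=yL(y)/A(y).$$
Then $\E_t[L(Y)g(Y)]=g(0)$ for polynomials $g$ of degree less than $r$. The Christoffel--Darboux formulas read
\begin{equation}\label{CD}
yL=\kappa(A_{r-1}-A),\qquad A^2\Gamma'=\sum_{i<r}m_iA_i^2 .
\end{equation}
Note also that $xH_{M-1}(x)=-H_M(0)\,yL(y)/\kappa$ for $y=x^2$.

For $\beta\ge0$ let $\nu_{j,\beta}$ be the spectral measure, at the first basis vector, of the Jacobi matrix with zero diagonal and off-diagonal entries $\sqrt{b_1},\ldots,\sqrt{b_{j-1}},\sqrt\beta$. It is symmetric, it is carried by the zeros of $xH_j-\beta H_{j-1}$, and it has the first $2j-1$ moments of $\P_t$. Its moment of order $2j$ is an increasing affine function of $\beta$, and equals that of $\P_t$ for $\beta=b_j$. If $\beta<b_j$, this moment can be corrected by mixing in an arbitrarily small multiple of $\nu_{j,\beta'}$ with $\beta'$ large. Hence, for $t=0$,
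\begin{equation}\label{upper}
\mu_{2j-1}\le\nu_{j,\beta}(-\xi,\xi),\qquad\text{and}\qquad
\mu_{2j+1}\le\nu_{j,\beta}(-\xi,\xi)\ \text{ if }\beta\le j.
\end{equation}

The next lemma specializes the Chebyshev--Markov--Stieltjes method \cite[Chapter 2]{A}. We use the following case of their inequality. If a law has the same moments up to order $2r-2$ as a law with $r$ atoms $y_1<\cdots<y_r$, then it gives $(-\infty,y_2)$ at least the weight of $y_1$.

\begin{lem}\label{bounds}
Suppose that $A(\eta)<0$ and that $A$ has exactly one zero in $(0,\eta)$. Put
$$g(y)=\frac{L(\eta)A(y)-A(\eta)L(y)}{1-y/\eta},$$
suppose that $g(0)\ne0$, and put
$$F(y)=\Big(1-\frac y\eta\Big)\frac{g(y)^2}{g(0)^2},\qquad w_t=\frac1{L(0)-L(\eta)/A(\eta)}.$$
\begin{itemize}
\item[a.] If $F\le1$ on $[0,\eta]$, then $\P\{|X|<\xi\}\ge w_t$ for every $X$ with the first $2M-2$ moments of $\P_t$.
\item[b.] If $t=0$ and $L(\eta)>0$, then $\mu_{2M-1}\le w_0$. If also $-\kappa A(\eta)/L(\eta)\le M$, then $\mu_{2M+1}\le w_0$.
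\item[c.] If $L(\eta)\le0$, let $y_1$ be the solution of $\Gamma(y_1)=\Gamma(\eta)$ below the first zero of $A$, and put $\tilde w_t=1/(A^2\Gamma')(y_1)$. Then $\P\{|X|<\xi\}\ge\tilde w_t$ for every $X$ with the first $2M-4$ moments of $\P_t$. For $t=0$ we have $\mu_{2M-1}\le\tilde w_0$.
\end{itemize}
Part c does not need the assumption on $g(0)$.
\end{lem}
\begin{proof}
The polynomial $g$ has degree less than $r$, so
$$\E_t[(1-Y/\eta)g(Y)^2]=\E_t[(L(\eta)A(Y)-A(\eta)L(Y))\,g(Y)]=-A(\eta)g(0).$$
Thus $\E_tF(Y)=w_t$. Since $F(x^2)$ has degree at most $2M-2$ and is nonpositive for $|x|\ge\xi$, part a follows.

For b take $\beta=-\kappa A(\eta)/L(\eta)>0$. The atoms of $\nu_{M,\beta}$ are $0$ and the zeros of $(1-x^2/\eta)g(x^2)$. They interlace with the zeros of $H_M$, so $0$ is the only atom in $(-\xi,\xi)$. Integrating $F(x^2)$ shows that its weight is $w_0$. Now use (\ref{upper}).

For c put $\gamma=\Gamma(\eta)\ge0$ and $\beta=b_{M-1}\gamma/(\kappa+\gamma)<b_{M-1}$. Then $xH_{M-1}-\beta H_{M-2}$ is a multiple of $yL-\gamma A$. So the image of $\nu_{M-1,\beta}$ under $x\mapsto x^2$ has $r$ atoms, the solutions of $\Gamma=\gamma$. As $\Gamma(0)=0$ and $\Gamma$ increases between its poles, the two smallest are $y_1\ge0$ and $\eta$. This image has the moments of $Y$ up to order $2r-2$. The weight of $y_1$ is therefore the Christoffel number $1/\sum_{i<r}m_iA_i(y_1)^2=\tilde w_t$. The inequality quoted above and (\ref{upper}) finish the proof.
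\end{proof}

The polynomials $F$ have the following scaling limit. For $\pi/2<\theta\le\pi+2/5$ put $\psi(u)=\cos u-\cos\theta$ and
$$g_\theta(x)=\frac{\int_0^\theta\psi(u)\cos ux\,du}{\int_0^\theta\psi(u)\,du}
=\frac{x\sin\theta\cos\theta x-\cos\theta\sin\theta x}{(\sin\theta-\theta\cos\theta)\,x(1-x^2)},\qquad
F_\theta(x)=(1-x^2)g_\theta(x)^2.$$
Band-limited minorants of intervals go back to Selberg; see \cite{V}, and \cite{L} for the extremal problem with intervals of general length. We claim no novelty for $F_\theta$.

\begin{lem}\label{limit}
We have $F_\theta(x)\le1-x^2/2$ for $|x|\le1$ and $F_\theta(x)\le0$ for $|x|\ge1$. The function $F_\theta$ is integrable, its Fourier transform vanishes outside $[-2\theta,2\theta]$, and $\int F_\theta=G(\theta)$.
\end{lem}
\begin{proof}
For $\theta\le\pi$ we have $\psi\ge0$ on $[0,\theta]$, so $|g_\theta|\le1$. For $\theta=\pi+e$ with $0<e\le2/5$ we have $\int_0^\theta\psi_-\le2e^3/3$ and $\int_0^\theta\psi>2.87$. The quotient of these integrals is below $0.015$, and $1-\cos ux\le\theta^2x^2/2$, so $g_\theta(x)\le1+x^2/10$. The positive part $\psi_+$ is nonincreasing and supported in $[0,\pi]$. Hence $\int\psi_+(u)\cos ux\,du\ge0$ and $g_\theta(x)\ge-0.015$ for $|x|\le1$. This proves the inequalities.

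The function $F_\theta$ is entire of type at most $2\theta$ and is $O(x^{-2})$ on the real line, which gives the statement on its Fourier transform. With $I=\int_{-\theta}^\theta\psi$, Plancherel's theorem gives
$$\int F_\theta=\frac{2\pi}{I^2}\int_{-\theta}^\theta(\psi^2-\psi'^2)=\frac{2\pi}{I^2}\int_{-\theta}^\theta\psi\,(\psi+\psi'')=-\frac{2\pi\cos\theta}I=G(\theta).\qedhere$$
\end{proof}

\section{The uniform case}
Put
$$\theta=\xi\sqrt M,\qquad z=Mt,\qquad\omega=\frac{\arcsin\sqrt z}{\sqrt z}\ge1+\frac z6,\qquad\theta_z=\omega\theta,$$
where $\omega=1$ for $z=0$. Consider the pairs of functions
$$f_t=(A^*,L^*)=\Big(A(v/M),\ \sqrt{\tfrac\pi{2M}}\,L(v/M)\Big),\qquad
\phi_z=\Big(\cos\omega\sqrt v,\ \frac{\sin\omega\sqrt v}{\sqrt v}\Big),$$
with the supremum norm on the complex disc $|v|\le25$. Lemma \ref{series} in the Appendix states that, uniformly for $z\le3/5$,
\begin{equation}\label{approx}
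f_0=\phi_0+O(1/M),\qquad f_t=f_0+\phi_z-\phi_0+O(t).
\end{equation}
In particular $f_t=\phi_z+O(1/M)$. So the assumptions of Lemma \ref{bounds} hold for large $M$ when $\theta_z$ stays in a compact subset of $(\pi/2,\pi+2/5]$.

Suppose that a functional $\Psi$ has bounded first and second derivatives in a fixed neighbourhood of the curve $\{\phi_s:0\le s\le z\}$. Then
\begin{equation}\label{mixed}
\Psi(f_t)-\Psi(f_0)=\Psi(\phi_z)-\Psi(\phi_0)+O(t).
\end{equation}
Indeed, with $d=f_0-\phi_0$, the derivative of $\Psi(\phi_s+d)-\Psi(\phi_s)$ with respect to $s$ is $O(1/M)$, and $z/M=t$.

We apply this to the two bounds of Lemma \ref{bounds}. The first is
$$\frac{w_t}{\xi_*}=\Psi(f_t):=\frac{\pi/\theta}{L^*(0)-L^*(\theta^2)/A^*(\theta^2)},\qquad\text{with}\quad\Psi(\phi_z)=G(\theta_z).$$
For the second put $\Gamma^*(v)=vL^*(v)/A^*(v)$, and let $v_1$ be the solution near $0$ of $\Gamma^*(v_1)=\Gamma^*(\theta^2)$. By the implicit function theorem, $v_1$ depends smoothly on $(f_t,\theta)$ near $(\phi_0,\pi)$. We have
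$$\frac{\tilde w_t}{\xi_*}=\tilde\Psi(f_t):=\frac{\pi/\theta}{A^*(v_1)^2\,(\Gamma^*)'(v_1)},\qquad\text{with}\quad\tilde\Psi(\phi_z)=\tilde G(\theta_z).$$
Here
$$\tilde G(\theta)=\frac{2\pi}{\theta\,\big(1+\frac{\sin2s}{2s}\big)},\qquad s\tan s=\theta\tan\theta,\quad s^2\text{ near }0.$$
Since $s^2=\pi(\theta-\pi)+O((\theta-\pi)^2)$, we find
\begin{equation}\label{slope}
\tilde G(\pi)=1,\qquad\tilde G'(\pi)=\pi/3-1/\pi>1/2.
\end{equation}

\begin{thm}\label{compare}
There is a constant $C_1\ge1$ such that the following holds for all small $\xi$ and all even $M$ with $|\theta-\pi|\le\xi^{1/2}$. Let the signs be $k$-wise independent and let $n>k$.
\begin{itemize}
\item[a.] If $\theta\le\pi-C_1\xi$, then $\mu_{2M+1}\le w_0$, and $\P\{|S_n|\le\xi\sqrt n\}\ge w_0$ for $k\ge2M-2$.
\item[b.] If $L(\eta)\le0$ for $t=0$, then $\mu_{2M-1}\le\tilde w_0$, and $\P\{|S_n|\le\xi\sqrt n\}\ge\tilde w_0$ for $k\ge2M-4$.
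\end{itemize}
\end{thm}
\begin{proof}
Put $t=1/n$. In both cases $z\le1/2+o(1)$. Since $\omega=1.110\ldots$ at $z=1/2$, we have $3\le\theta_z\le\pi+2/5$. By (\ref{approx}), $F(\eta x^2)$ and $F_{\theta_z}(x)$, as functions of $x^2$, differ by $O(1/M)$ on a fixed complex neighbourhood of $[0,1]$. Both equal $1$ at $0$. Lemma \ref{limit} therefore gives
$$F(\eta x^2)\le1-x^2/2+O(x^2/M)\le1\qquad(|x|\le1).$$
So Lemma \ref{bounds}a applies whenever $k\ge2M-2$, without any condition on the sign of $\theta-\pi$.

a. On $[3,\pi+2/5]$ we have $G'(u)=\pi\tan^2u/(u-\tan u)^2\ge c(u-\pi)^2$, with an absolute constant $c>0$. The mean of $(u-\pi)^2$ over $[\theta,\theta_z]$ is at least $(\pi-\theta)^2/4$, and $\theta_z-\theta\ge z/2$. By (\ref{mixed}),
$$\frac{w_t-w_0}{\xi_*}\ge\frac c8\,z(\pi-\theta)^2-O(t)\ge\Big(\frac c8\,C_1^2\theta^2-O(1)\Big)t .$$
This is nonnegative if $C_1$ is large. For $t=0$ we have $\kappa=Mp_M=O(\sqrt M)$ and $A(\eta)=O(1)$, while $L(\eta)=\sqrt{2M/\pi}\,(\sin\theta/\theta+O(1/M))$ is bounded below by a positive constant. So Lemma \ref{bounds}b gives $\mu_{2M+1}\le w_0$.

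b. The bound on $\mu_{2M-1}$ is Lemma \ref{bounds}c. Let $z_0>0$ be a small absolute constant, and suppose first that $z\le z_0$. By (\ref{mixed}), passing from $0$ to $t$ changes $\Gamma^*(\theta^2)$ by
$$\theta(\tan\theta_z-\tan\theta)+O(t)\ge z-O(z/M)\ge0.$$
Hence $L(\eta)\le0$ also for $t$, and Lemma \ref{bounds}c bounds the probability below by $\tilde w_t$. By (\ref{mixed}) and (\ref{slope}), $(\tilde w_t-\tilde w_0)/\xi_*\ge z/4-O(z/M)\ge0$.

If $z>z_0$, use Lemma \ref{bounds}a with $M-2$ in place of $M$. It gives the lower bound $\xi_*(G(\pi+z_0/2)-o(1))$. This exceeds $\tilde w_0=\xi_*(1+o(1))$, because $G(\pi+z_0/2)>1$.
\end{proof}

We need $w_0$ more accurately than (\ref{approx}) provides. For $t=0$ we have $H_M'=MH_{M-1}$ and $L(0)=\kappa=Mp_M$, so that
$$\frac1{w_0}=p_M\Big(M+\frac{H_M'(\xi)}{\xi H_M(\xi)}\Big).$$
Put $\vartheta=\xi\sqrt{M+1/2}$ and $U(x)=e^{-\xi^2x^2/4}H_M(\xi x)/H_M(0)$. Hermite's equation becomes $U''+(\vartheta^2-\xi^4x^2/4)U=0$, with $U(0)=1$ and $U'(0)=0$. Thus $U(1)=\cos\vartheta+O(\xi^4)$ and $U'(1)=-\vartheta\sin\vartheta+O(\xi^4)$. For $\theta$ near $\pi$ it follows that
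$$\frac1{w_0}=\frac{p_M}{\xi^2}\Big(\vartheta^2+\frac{U'(1)}{U(1)}\Big),\qquad\frac{w_0}{\xi_*}=G(\vartheta)+O(\xi^4).$$
With $\Delta=\pi-\vartheta$ we have $1/G(\vartheta)=1+(\tan\Delta-\Delta)/\pi$. Together with (\ref{Q}) this gives
\begin{equation}\label{gap}
\frac{w_0-Q(\xi)}{\xi_*}=\frac{(1-2\rho)\xi^2}{16}-\frac{\Delta^3}{3\pi}+O(\xi^4+|\Delta|^5).
\end{equation}

\begin{proof}[Proof of Theorem \ref{main}]
Lemma \ref{transfer} gives $K_\infty\le K$. For $n\le k$ the signs are independent and (\ref{HZ}) holds, so only $n>k$ has to be considered. If $k\to\infty$ and $n>k$, all moments of $S_n/\sqrt n$ tend to the normal ones. The probability in (\ref{HZ}) then tends to $2\Phi(\xi)-1>Q(\xi)$. This proves Claim a.

From now on $\xi$ is small, $M$ is even with $|\theta-\pi|\le\xi^{1/2}$, and $L$ refers to $t=0$. Consecutive values of $\theta$, and of $\Delta$, differ by less than $\xi^2$. By (\ref{approx}), (\ref{slope}) and (\ref{Q}) there is a constant $C_2$ such that
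\begin{itemize}
\item[] $L(\eta)>0$ if $\theta\le\pi-C_2\xi^2$;
\item[] $L(\eta)<0$ and $\tilde w_0>Q(\xi)$ if $\theta\ge\pi+C_2\xi^2$.
\end{itemize}
Theorem \ref{compare}b now gives
\begin{equation}\label{general}
K(\xi)\le2\pi^2/\xi^2+O(1).
\end{equation}
Let $C_0$ be a large constant. We distinguish three cases.

\emph{Case $1-2\rho\ge C_0\xi$.} Then $\delta\ge2C_1\xi$ and $\delta^3=O(\xi^2)$, so $\xi^4+\delta^5=O(\delta^2\xi^2)$. The main term of (\ref{gap}) is $(\delta^3-\Delta^3)/(3\pi)$. For a large constant $C_3$, choose $M_-$ and $M_+$ for which $\Delta-\delta$ and $\delta-\Delta$, respectively, lie in $[C_3\xi^2,(C_3+1)\xi^2]$. Then $w_0<Q(\xi)$ for $M_-$ and $w_0>Q(\xi)$ for $M_+$. By Theorem \ref{compare}a,
$$2M_-<K_\infty\le K\le2M_+,$$
which proves Claim d. Next choose $M$ with $2M-2\le K_\infty\le2M+1$. For this $M$ we have $\theta\le\pi-C_1\xi$, so Theorem \ref{compare}a gives first $Q(\xi)\le\mu_{2M+1}\le w_0$ and then $K\le2M-2\le K_\infty$. This is Claim c.

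\emph{Case $2\rho-1\ge C_0\xi$.} If $L(\eta)>0$, then $\Delta\ge-O(\xi^2)$, so $w_0<Q(\xi)$ by (\ref{gap}). Lemma \ref{bounds}b then shows that $K_\infty\ge2M$. Taking $\theta$ just below $\pi-C_2\xi^2$ and using (\ref{general}), we obtain Claim d. Next choose $M$ with $2M-4\le K_\infty\le2M-1$. By what was just shown, $L(\eta)\le0$. Theorem \ref{compare}b gives first $Q(\xi)\le\mu_{2M-1}\le\tilde w_0$ and then $K\le2M-4\le K_\infty$. This is Claim c.

\emph{Case $|1-2\rho|<C_0\xi$.} Here $\delta=O(\xi)$. For a large constant $C_4$ and $\Delta\in[C_4\xi,2C_4\xi]$, formula (\ref{gap}) gives $w_0<Q(\xi)$. Hence $K\ge2\pi^2/\xi^2-O(1/\xi)$ by Lemma \ref{bounds}b. With (\ref{general}) this proves Claim b in the one case where it does not follow from Claim d.
\end{proof}

\section{Unequal weights}
We use three published results.
\begin{itemize}
\item[i)] (Selberg; see \cite{V}.) For $l,T>0$ there is a continuous integrable function $F\le\mathbf 1_{[-l,l]}$ with $\int F=2l-2\pi/T$ such that $\hat F(\tau)=\int F(x)e^{-i\tau x}dx$ vanishes outside $[-T,T]$.
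\item[ii)] (Erd\H os \cite{E}.) A sum of $m$ independent signs with weights larger than $1/2$ lies in a given closed interval of length $1$ with probability at most $m^{-1/2}$.
\item[iii)] (Diakonikolas, Gopalan, Jaiswal, Servedio and Viola \cite{DGJSV}.) There are absolute numbers $\varepsilon_k\to0$ such that, for any weights and any interval $I$, the value of $\P\{\sum a_i\epsilon_i\in I\}$ for $k$-wise independent signs is within $\varepsilon_k$ of its value for independent signs.
\end{itemize}
We also use a simple limit relation. Suppose that $0\le u_i\le u$, that $\sum u_i^2=\sigma^2\to\infty$, and that $uT<\pi$ with $u,T$ fixed. Then $|\cos u_i\tau|\le e^{-cu_i^2\tau^2}$ for $|\tau|\le T$. For integrable $F$, dominated convergence gives
\begin{equation}\label{local}
\frac\sigma{2\pi}\int_{-T}^T\hat F(\tau)\prod_i\cos(u_i\tau)\,d\tau\to\frac1{\sqrt{2\pi}}\int F.
\end{equation}

\begin{proof}[Proof of Theorem \ref{weights}]
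\emph{Upper bound.} Taking $N$ independent signs shows that $Q_k(\xi)\le Q(\xi)$. If $\lambda<2\pi^2$, fix $\theta'$ with $\max\{\sqrt{\lambda/2},\pi/2\}<\theta'<\pi$, and choose even $M$ with $\xi\sqrt M\to\theta'$. Eventually $k\le2M-1$ and $L(\eta)>0$. Lemmas \ref{transfer} and \ref{bounds}b give $Q_k(\xi)\le w_0=\xi_*(G(\theta')+o(1))$. Now let $\theta'$ decrease, and note that $G(\theta')\to0$ as $\theta'\downarrow\pi/2$. Only equal weights were used.

\emph{Lower bound.} Let $\lambda>\pi^2/2$, and fix $\theta$ with $\pi/2<\theta<\min\{\sqrt{\lambda/2},\pi\}$. We may assume $a_1\ge a_2\ge\cdots\ge0$. Put $\sigma=1/\xi$, $u_i=a_i/\xi\le1$ and $V=\sum u_i\epsilon_i$. It suffices to show, along any sequence of admissible weights and signs, that
\begin{equation}\label{goal}
\liminf\ \sigma\,\P\{|V|\le1\}\ge G(\theta)/\sqrt{2\pi}.
\end{equation}
Let $B=\{i:u_i>1/2\}$ and $s^2=\sum_{i\notin B}u_i^2$. Passing to a subsequence, we may assume that $s\to\infty$ or that $s$ is bounded.

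Suppose that $s\to\infty$. By Lemma \ref{limit}, Fourier inversion and Lemma \ref{char} in the Appendix,
$$\P\{|V|\le1\}\ge\E F_\theta(V)=\frac1{2\pi}\int_{-2\theta}^{2\theta}\hat F_\theta(\tau)\prod_i\cos(u_i\tau)\,d\tau+O(e^{-c\sigma^2}).$$
By (\ref{local}), the range $|\tau|\le1$ contributes $(G(\theta)+o(1))/(\sigma\sqrt{2\pi})$. On $1\le|\tau|\le2\theta$ the product over $i\notin B$ is at most $e^{-cs^2}$ in absolute value, since there $u_i|\tau|\le\theta<\pi$. If $s^2\ge\sigma^2/2$, this is $o(1/\sigma)$. Otherwise $|B|\ge\sigma^2/2$, and H\"older's inequality gives
$$\int_{-2\pi}^{2\pi}\prod_{i\in B}|\cos u_i\tau|\,d\tau\le\max_{i\in B}\int_{-2\pi}^{2\pi}|\cos u_i\tau|^{|B|}\,d\tau=O(1/\sigma).$$
So the range $|\tau|\ge1$ contributes $o(1/\sigma)$ in both cases, and (\ref{goal}) follows.

Now suppose that $s\le s_0$. Eventually $\sigma^2/4\le|B|\le4\sigma^2$, and $k'=k-|B|\to\infty$ because $\pi^2/2>4$. The signs in $B$ are independent, and given their values the other signs are $k'$-wise independent. Write $V_B=\sum_{i\in B}u_i\epsilon_i$, and let $\P'$ refer to fully independent signs. For an integer $J\ge2$, facts iii) and ii) and Chebyshev's inequality for $V-V_B$ give
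\begin{align*}
\P\{|V|\le1\}&\ge\P'\{|V|\le1,\ |V_B|\le J\}-\varepsilon_{k'}\P'\{|V_B|\le J\}\\
&\ge\P'\{|V|\le1\}-\frac{4s_0^2}{(J-1)^2\sigma}-\frac{4J\varepsilon_{k'}}\sigma.
\end{align*}
As $J$ is arbitrary, it remains to prove (\ref{goal}) for $\P'$. We may assume that $u_1\to u_*\in[1/2,1]$. The intervals $[-1,1]\pm u_1$ cover $[-1-u_1,1+u_1]$, so
$$\P'\{|V|\le1\}\ge\tfrac12\,\P'\{|V-u_1\epsilon_1|\le1+u_1\}.$$
Apply fact i) and (\ref{local}) with $l<1+u_*$ and $T<\pi/u_*$. The lower limit of $\sigma\P'\{|V|\le1\}$ is then at least $(l-\pi/T)/\sqrt{2\pi}$. The number $l-\pi/T$ can be taken arbitrarily close to $1$, and $G(\theta)<1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The upper estimate is contained in Theorem \ref{weights}. Suppose that $k\xi^2\to\lambda\in(0,\pi^2/2)$, and let $M$ be the least even integer with $2M>k$. By (\ref{approx}), the Hermite polynomials $H_M$ and $H_{M+2}$ eventually have no zeros in $[-\xi,\xi]$. By the recurrence they have no common zero. The average of the two corresponding Gauss--Hermite rules thus has $k$ normal moments and more than $k$ atoms, all outside $[-\xi,\xi]$. Lemma \ref{transfer} gives $k$-wise independent signs with $\P\{|S_n|\le\xi\sqrt n\}=0$.
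\end{proof}

\section{Examples}\label{examples}
\emph{The jumps of $Q$.} These occur at $\xi=\sqrt{2/j}$, where $\rho=2$; the values $j=2,3,4$ are the examples of \cite{HZ}. As $j\to\infty$, Theorem \ref{main} gives
$$K(\sqrt{2/j})=\pi^2j+O(1).$$
Immediately to the left of such a point $\rho$ is close to $0$, and
$$K(\xi)=\pi^2j-\pi(3\pi)^{1/3}j^{2/3}+\tfrac14(3\pi)^{2/3}j^{1/3}+O(1).$$
So $K$ is not monotone, and its jumps are unbounded.

\medskip\noindent
\emph{The case $\xi=1$.} Here $Q(1)=1/2$. Take $t=0$, so that $b_j=j$ and $m_i=p_{2i}$. The recurrence (\ref{rec}) gives $A_1(1)=0$ and $A_i(1)<0$ for $2\le i\le10$. Hence $A_9$ and $A_{10}$ each have exactly one zero in $(0,1)$. It also gives the following truncated values, at points $y$ where $A_0,\ldots,A_r$ are all positive.
$$\begin{array}{c|c|c|c|c}
r&A_r(1)/A_{r-1}(1)&y&A_r(y)/A_{r-1}(y)&\sum_{i<r}m_iA_i(y)^2\\\hline
9&0.66524&0.1085&0.66517&2.0019\\
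10&0.47064&0.11&0.4809&1.9945
\end{array}$$
Since $\Gamma=\kappa(A_{r-1}/A_r-1)$, we have $\Gamma(1)>0$ in both rows, and Lemma \ref{bounds}c applies. The table shows that $y_1<0.1085$ for $r=9$ and $y_1>0.11$ for $r=10$. The sum in the last column decreases in $y$ up to the first zero of $A_r$. Therefore $\mu_{35}<1/2<\mu_{36}$, that is, $K_\infty(1)=36$. For all large $n$ there are $35$-wise independent signs with $\P\{|S_n|\le\sqrt n\}<1/2$.

\medskip\noindent
\emph{Unequal weights.} Theorem \ref{weights} cannot be made exact: $Q_k(\xi)<Q(\xi)$ for all $k$ and all $\xi\in(0,1]$. By Lemma \ref{transfer} there is a number $R$ such that for all large $n$ some $k$-wise independent signs satisfy $|S_n|\le R\sqrt n$. Choose $s>0$ with $2\sqrt{(1-s^2)/N}-sR>\xi$. Take $N$ independent signs with weights $\sqrt{(1-s^2)/N}$, followed by $n$ signs with weights $s/\sqrt n$. If the first $N$ signs add up to $0$, draw the last $n$ independently. Otherwise draw them from the bounded law just described. The whole family is $k$-wise independent. The weighted sum lies in $[-\xi,\xi]$ with probability $Q(\xi)\,\P'\{s|S_n|\le\xi\sqrt n\}$, which is less than $Q(\xi)$ for large $n$.

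\section*{Appendix}
We prove the two estimates that were used above without proof.

\begin{lem}\label{series}
The estimates (\ref{approx}) hold uniformly for $z\le3/5$ and $|v|\le25$.
\end{lem}
\begin{proof}
The even Krawtchouk polynomials have the hypergeometric form
$$A_r(y)=\sum_{l=0}^r\frac1{(2l)!}\prod_{h=0}^{l-1}\frac{(4h^2t-y)(M-2h)}{1-2ht}.$$
To check this, put $e_l(i)=\prod_{h<l}(2i-2h)$, so that $e_l(i+1)-e_l(i)=2l\,e_{l-1}(i)$. The right-hand side of (\ref{rec}), applied to the sequence $e_l$, equals
$$4l^2t\,e_l-2l(2l-1)(1-2(l-1)t)\,e_{l-1}.$$
It follows that the displayed sums satisfy (\ref{rec}).

Put $P_l(t)=\prod_{h<l}(1-2h/M)/(1-2ht)$ for $l\le r$, and $P_l(t)=0$ for $l>r$. Using (\ref{CD}) for $L$, we obtain
$$A^*=\sum_{l\ge0}\frac{P_l(t)}{(2l)!}\prod_{h=0}^{l-1}(4h^2z-v),\qquad
\frac{L(v/M)}\kappa=\sum_{l\ge0}\frac{P_{l+1}(t)}{(2l+1)!}\prod_{h=1}^l(4h^2z-v).$$
If every $P_l$ is replaced by $1$, the two sums become
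$$\cos\omega\sqrt v\qquad\text{and}\qquad\frac{\sin\omega\sqrt v}{\sqrt v\sqrt{1-z}}.$$
The first identity is the classical expansion of $\cos(s\arcsin\sqrt z)$, with $s^2=v/z$. The second follows from it by differentiating in $z$ with $s$ fixed.

All factors of $P_l(t)$ lie in $[0,1]$, so
$$0\le1-P_l(0)\le l^2/M,\qquad0\le P_l(t)-P_l(0)\le l^2t.$$
Let $c_l(z)$ be the coefficient of $P_l(t)$ in the first sum. The ratio test on $|z|\le4/5$ and Cauchy's estimate show that $\sum_ll^2\sup(|c_l|+|c_l'|)<\infty$, the supremum being over $0\le z\le3/5$ and $|v|\le25$. Hence $\sum c_l(0)(P_l(0)-1)=O(1/M)$, and
$$\sum_lc_l(z)\,(P_l(t)-P_l(0))+\sum_l(c_l(z)-c_l(0))\,(P_l(0)-1)=O(t)+O(z/M)=O(t).$$
These are the two claims for $A^*$. The same argument applies to the second sum. Finally,
$$\sqrt{\frac\pi{2M}}\,\kappa=\sqrt{\frac{\pi M}2}\,p_M\prod_{l=1}^{r-1}\frac{1-2lt}{1-(2l-1)t}=(1+\varepsilon)\big(\sqrt{1-z}+O(t)\big),$$
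where $\varepsilon=O(1/M)$ does not depend on $t$. Multiplying the two expansions gives the claims for $L^*$, because the cross terms are $O(z/M)$.
\end{proof}

Smoothing an indicator and then comparing expectations is a standard approach to limited independence; see \cite{DKN}. In place of a Taylor expansion, the next proof uses the usual Duhamel estimate for a truncated unitary evolution. In Theorem \ref{weights} it is applied with $|\tau|\le2\theta\sigma$ and $d=\lfloor\theta'^2\sigma^2\rfloor$, where $\theta<\theta'<\sqrt{\lambda/2}$.

\begin{lem}\label{char}
Let $a$ be a unit vector, let the signs be $2d$-wise independent, and put $X=\sum a_j\epsilon_j$. For $|\tau|/2\le\sqrt{d-1}$,
$$\Big|\E e^{i\tau X}-\prod_j\cos a_j\tau\Big|\le2|\tau|\sqrt d\,\exp\Big(-\tfrac12\big(\sqrt{d-1}-|\tau|/2\big)^2\Big).$$
\end{lem}
\begin{proof}
We may assume $\tau>0$. Let $\Pi_l$ be the projection onto the Walsh polynomials of degree exactly $l$, and let $\|\cdot\|$ be the $L^2$ norm for independent signs. Put $h_u=e^{iuX}$ and $q_u=\sum_{l<d}\Pi_lh_u$. Multiplication by $X$ changes degrees by $\pm1$, so
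$$R_u:=\partial_uq_u-iXq_u=i\,\Pi_{d-1}X\Pi_dh_u-i\,\Pi_dX\Pi_{d-1}h_u.$$
By the Cauchy--Schwarz inequality, $\Pi_{d-1}X\Pi_d$ and its adjoint have norm at most $\sqrt d$.

The numbers $\|\Pi_lh_u\|^2$ form the distribution of a sum of independent Bernoulli variables with parameters $\sin^2a_ju$. Its mean is at most $u^2$. Chernoff's bound, in the form $\exp(-(\sqrt{d-1}-u)^2)$ for the probability of a value at least $d-1$, gives for $0\le u\le\tau/2$
$$\|R_u\|\le D:=\sqrt d\,\exp\big(-\tfrac12(\sqrt{d-1}-\tau/2)^2\big).$$
Both $R_u$ and $q_u$ have degree at most $d$. So their $L^2$ norms, and the mean of $q_u^2$, are the same for the given signs as for independent signs. From $\partial_u(e^{-iuX}q_u)=e^{-iuX}R_u$ and $q_0=1$ we see that $h_{\tau/2}-q_{\tau/2}$ has $L^2$ norm at most $\tau D/2$ under both laws. Since $\|q_{\tau/2}\|\le1$, the means of $h_{\tau/2}^2=e^{i\tau X}$ and $q_{\tau/2}^2$ differ by at most $\tau D$ under each law. Adding the two errors proves the lemma.
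\end{proof}

\end{document}
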